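# Recycling the unspent level: informative simultaneous confidence intervals for graphical group sequential tests that stop at rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative simultaneous confidence intervals are considered for graphical group sequential trials that stop sampling for a hypothesis once it is rejected. The question is how much significance level such a trial can still recycle. We assume normal statistics with independent increments and spending functions from a class that contains the usual ones. The dependence between hypotheses is arbitrary.

For the intervals of Kluge and Brannath (2026), the answer is asymptotically none. With $K$ equally spaced looks and fixed effects, the expected level that a hypothesis gains is at most $K^{-1/2+o(1)}$, uniformly in the information weight. The power for every hypothesis behind a gatekeeper therefore tends to zero.

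For every graph we construct informative intervals, based on the stage-wise ordering, that avoid this collapse. A hypothesis that crosses its boundary before the final look receives a positive bound and passes on a positive share of its level. The guarantees for both depend on the level and time of the crossing, but not on the number of looks. As the information weight tends to zero, the guaranteed share tends to the unspent fraction of the spending function.

For two ordered hypotheses we determine the best bound for the first hypothesis that any method can guarantee under a given monotone recycling rule. This bound is informative only if at most the unspent level is recycled. The new intervals attain the best bound and approach this limit.

## 1 Introduction

In the graphical tests of Bretz et al. (2009), a rejected hypothesis hands its significance level to other hypotheses. Maurer and Bretz (2013) showed how to do this in group sequential designs (GSD). The compatible simultaneous confidence intervals (SCI) of Strassburger and Bretz (2008) and Guilbaud (2008) usually give the bound zero for a rejected hypothesis. Schmidt and Brannath (2014) and Brannath et al. (2024) obtained *informative* bounds by letting a rejected hypothesis keep part of its level. An information weight $q\in(0,1)$ determines how much is kept. Brannath and Kluge (2026) give further algorithms for bounds of this kind.

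Kluge and Brannath (2026) carried the method over to GSD by inserting repeated or sequential p-values. They describe the loss of power as small and as adjustable through $q$. For repeated p-values they consider, in their Lemma 7, trials in which sampling for a hypothesis ends at its first rejection. Such early stopping is a main purpose of a GSD. Asikanius et al. (2026) note that the operating characteristics of informative intervals are not yet well understood.

This paper asks how much level can be recycled when the bounds must be informative and sampling stops at rejection. We work with normal statistics, regular spending functions (Definition 1) and arbitrary dependence between the hypotheses. There are three results.

1. With the existing bounds, a hypothesis passes on no more than the amount by which its p-value falls short of its level. At a first boundary crossing this amount is small. As equally spaced looks become frequent, the test rejects no more than the weighted Bonferroni test with probability tending to one, whatever $q$ is chosen (Theorem 4).
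2. The time of the crossing contains the evidence that is missing. Using it, we construct informative bounds for every graph, with guarantees that do not depend on the number of looks (Theorem 6 and Corollary 7). Informativeness refers here to the pathwise ordering of Definition 2.
3. For two ordered hypotheses, the unspent level is the exact limit of recycling if the first bound is to be informative and unimprovable (Theorem 8).

The construction combines the dual graphs of Brannath et al. (2024) with the stage-wise ordering of Tsiatis et al. (1984). The difficulty is that this ordering depends on the boundary, which in a graph depends on the data for the other hypotheses. Our question differs from that of Xi and Tamhane (2015), who study how the *receiving* hypothesis should distribute recycled level over its stages.

Section 2 fixes the notation. Section 3 treats the existing bounds, Section 4 the new ones and Section 5 optimality. Section 6 contains a discussion. The proofs are given in the Appendix.

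## 2 Graphical tests and informativeness for GSD

### 2.1 Set-up

We test $H_j:\theta_j\le0$, $1\le j\le m$, at overall level $\alpha<1/2$. The graph has initial levels $\alpha_j\ge0$ with sum $\alpha$ and transition weights $g_{ij}\ge0$ with $g_{ii}=0$ and $g_i:=\sum_jg_{ij}\le1$. At fixed information times $0=t_{j,0}<t_{j,1}<\dots<t_{j,K}=1$ we may observe
$$S_{j,k}=\sqrt{t_{j,k}}\,Z_{j,k}=\theta_jt_{j,k}+W_j(t_{j,k}),$$
where $W_j$ is a standard Brownian motion. Thus $\theta_j$ is measured in final standard errors. The joint law of $W_1,\dots,W_m$ is arbitrary. The last look observed so far for $H_j$ is $k_j^*$. We omit the index $j$ when only one hypothesis is involved, and write $z_\gamma=\Phi^{-1}(1-\gamma)$.

Each hypothesis has a continuous spending function $a(\gamma,t)$, $0<\gamma\le\alpha$, with $a(\gamma,0)=0$ and $a(\gamma,1)=\gamma$.

**Definition 1.** A spending function is *regular* if it has a derivative $\dot a$ with respect to $t\in(0,1]$ and

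- (R1) for each $\gamma$ there is an $A$ with $e^{-A/t}\le\dot a(\gamma,t)\le A$;
- (R2) for some $c\in(0,1]$, the ratio $\dot a(\gamma,t)/\gamma^c$ is non-decreasing in $\gamma$;
- (R3) $a(\gamma,t)/\gamma$ is non-decreasing in $\gamma$.

All spending functions are assumed to be regular. This covers the Pocock-type function, the power family $\gamma t^\nu$ with $\nu\ge1$, and the O'Brien–Fleming-type function for $\alpha\le0.317$ (Appendix A). We call $f(t)=a(\alpha,t)/\alpha$ the *spent fraction*. It lies in $(0,1)$ for $0<t<1$.

The boundaries $b_k(\gamma)$ and the first crossing $\sigma(\gamma)=\min\{k:S_k>b_k(\gamma)\}$, with $\min\varnothing=\infty$, are defined by
$$\mathbb P_0(\sigma(\gamma)=k)=\Delta_k(\gamma):=a(\gamma,t_k)-a(\gamma,t_{k-1}).$$
By (R2), $\Delta_k$ is strictly increasing in $\gamma$. Hence $b_k$ is continuous and strictly decreasing (Maurer and Bretz, 2013; Kluge and Brannath, 2026, Section 2.1). Since $\mathbb P_0(S_k>b_k(\gamma))\le\gamma$, we have $b_k(\gamma)\ge z_\gamma\sqrt{t_k}>0$. We set $b_k(0)=\infty$.

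The repeated p-value for $\theta\le u$ satisfies $p^r_k(u)\le\gamma$ if and only if $S_k-ut_k\ge b_k(\gamma)$. Only its values up to $\alpha$ will matter. The sequential p-value is $p_k^s(u)=\min_{i\le k}p_i^r(u)$. The largest of the repeated confidence bounds (Jennison and Turnbull, 1989) observed so far is
$$\ell(\gamma)=\max_{k\le k^*}\frac{S_k-b_k(\gamma)}{t_k}.$$
Note that $\ell(\gamma)>0$ is equivalent to $\sigma(\gamma)\le k^*$.

### 2.2 Levels of the dual graphs

Fix $q\in(0,1)$. For $\mu\in[-\infty,\infty)^m$ put $v_i=1-q^{\mu_i\vee0}$. Consider a random walk that starts at node $j$ with probability $\alpha_j/\alpha$. From node $i$ it moves to $l$ with probability $v_ig_{il}$, and otherwise it stops at $i$. Define
$$\alpha_j^\mu=\alpha\,\mathbb P(\text{the walk stops at }j),\qquad \gamma_j(\mu)=\alpha\,\mathbb P(\text{the walk visits }j),$$
$$\rho_j(\mu)=\sum_lg_{jl}\,\mathbb P(\text{the walk started at }l\text{ visits }j)\in[0,g_j].$$
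The update rule of a graphical test eliminates a state from such a walk. The $\alpha_j^\mu$ are therefore the levels of the dual graphs of Brannath et al. (2024). They sum to $\alpha$, and $\alpha_j^\mu\ge\alpha_j$ if $\mu_j\le0$.

Summing over paths shows that $\gamma_j$ and $\rho_j$ are continuous, non-decreasing and independent of $\mu_j$. Summing over the returns to $j$ gives
$$\alpha_j^\mu=\gamma_j(\mu)\,\kappa_j(\mu_j,\rho_j(\mu)),\qquad \kappa_j(u,\rho)=\frac{1-(1-q^{u\vee0})g_j}{1-(1-q^{u\vee0})\rho}\in[q^{u\vee0},1].\tag{1}$$
The function $\kappa_j$ is non-increasing in $u$ and non-decreasing in $\rho\in[0,g_j]$. Considering the step after the first visit to $j$, we also obtain
$$\gamma_l(\mu)\ge\gamma_j(\mu)\,(1-q^{\mu_j\vee0})\,g_{jl}.\tag{2}$$

### 2.3 Informativeness

Bounds $L=(L_1,\dots,L_m)$ *cover* $\theta$ if $L_j<\theta_j$ for all $j$. They reject $H_j$ if $L_j\ge0$.

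**Definition 2.** The bounds are *informative* if

- (a) $L_j>-\infty$ whenever $\alpha_j>0$, or $L_i>0$ for some $i$ with $g_{ij}>0$;
- (b) for fixed last looks, a finite $L_j$ increases strictly when all observed $S_{j,k}$ increase strictly and no other observed statistic decreases.

This is Definition 1 of Kluge and Brannath (2026), with evidence compared along the whole observed path. Their comparison uses only the repeated or sequential p-values and so orders more pairs of samples.

## 3 Bounds based on repeated and sequential p-values

Let $\tilde L$ denote the bounds of Kluge and Brannath (2026, Algorithm 4) at any stage, for $\lambda\in\{r,s\}$. We use one fact about them (see their Appendix C), namely
$$p^\lambda_{j,k_j^*}(\tilde L_j)=\alpha_j^{\tilde L}\quad\text{for all }j,\qquad\text{and hence}\qquad\sum_jp^\lambda_{j,k_j^*}(\tilde L_j)=\alpha.\tag{3}$$
A rejected hypothesis therefore keeps at least its own p-value.

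Suppose that sampling for each hypothesis ends no later than the first look at which its bound is positive. Then
$$k_j^*\le\sigma_j(\alpha_j)\quad\text{for all }j.\tag{4}$$
Indeed, at look $\sigma_j(\alpha_j)$ the p-value at zero is smaller than $\alpha_j$, which by (3) excludes $\tilde L_j\le0$.

For a level $\gamma$ and $\sigma=\sigma(\gamma)\le K$ put
$$O(\gamma)=\frac{S_\sigma-b_\sigma(\gamma)}{t_\sigma},\qquad D(\gamma)=\gamma-p^r_\sigma(0).$$
Both quantities are set to zero if $\sigma=\infty$. For smooth boundaries, overshoots of order $K^{-1/2}$ are classical (Siegmund, 1985). The next lemma gives nearly this order without any smoothness of the boundaries.

**Lemma 3.** For each $\gamma\in(0,\alpha]$ there is a $C$ such that, for $t_k=k/K$ and all $K\ge2$,
$$\mathbb E_0\min\{1,O(\gamma)\}+\mathbb E_0D(\gamma)\le C\,\frac{(\log K)^2}{\sqrt K}.$$

**Theorem 4.** Assume (4) and put $D=\sum_jD_j(\alpha_j)$.

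- (a) For every $q$, every stage and every $j$, we have $p^\lambda_{j,k_j^*}(\tilde L_j)\le\alpha_j+D$.

Now let $t_{j,k}=k/K$ and $K\to\infty$, with $\theta$, the graph and the spending functions fixed. The following statements hold uniformly in $q$ and in the joint law.

- (b) We have $\mathbb E_\theta D\le K^{-1/2+o(1)}$. The probability that $\tilde L$ ever rejects a hypothesis with $p^s_{j,K}(0)>\alpha_j$ is at most $K^{-1/4+o(1)}$.
- (c) If $\alpha_j=0$, then $\tilde L_j\to-\infty$ in probability. If $\alpha_j=\alpha$, then $\tilde L_j\vee0\to0$ in probability.

The hypotheses in (b) are those that the weighted Bonferroni test retains at all $K$ looks. The bounds with efficient multiple adjustment (Kluge and Brannath, 2026, Algorithm 5) are no larger than those for $\lambda=s$. Under (4), parts (b) and (c) thus apply to them as well.

For the hierarchical test the limit is fully degenerate, however large the effects are. The first bound gives nothing beyond the test decision, and no further hypothesis is rejected. The loss can be substantial already with two looks.

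**Example.** Test $H_1$ before $H_2$ at $\alpha=0.025$, with O'Brien–Fleming-type spending and an interim look at $t=1/2$. The critical value there is $2.96$. Suppose that $Z_{1,1}=3.1$ and that sampling for $H_1$ ends. The repeated p-value is $0.0196$. By (3), $H_2$ receives at most $0.0054$ for every $q$. For $q=0.1$ we obtain $\tilde L_1\approx0.07$, and $H_2$ receives about $0.0036$.

## 4 Informative bounds based on the stage-wise ordering

### 4.1 Characteristics of the method

For a single hypothesis let
$$G_k(\gamma,u,x)=\mathbb P_u\big(\sigma(\gamma)<k\ \text{ or }\ S_k\ge x\big).$$
If the level-$\gamma$ boundary has been crossed, at $\sigma=\sigma(\gamma)\le k^*$, the stage-wise p-value for $\theta\le u$ is $\pi(\gamma,u)=G_\sigma(\gamma,u,S_\sigma)$.

The level that reaches a hypothesis is random. We therefore need a criterion that can only improve when this level grows. To this end define
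$$V(\gamma,u)=\sup_{\gamma\le\gamma'\le\alpha}\frac{\pi(\gamma',u)}{\gamma'}.$$
All crossings in this supremum occur no later than $\sigma(\gamma)$, so $V$ can be calculated from the observed data. For $\gamma\in[0,\alpha]$ and $\rho\in[0,g_j]$ put
$$B_j(\gamma,\rho)=\begin{cases}\ell_j(\gamma)&\text{if }\ell_j(\gamma)\le0,\\ \text{the solution }u>0\text{ of }V_j(\gamma,u)=\kappa_j(u,\rho)&\text{if }\ell_j(\gamma)>0.\end{cases}\tag{5}$$

**Lemma 5.**

- (a) The solution in (5) exists and is unique.
- (b) $B_j$ is non-decreasing in $\gamma$, $\rho$, $k_j^*$ and each observed $S_{j,k}$. For $\gamma>0$ it increases strictly if all observed $S_{j,k}$ do.
- (c) If $\gamma_n\uparrow\gamma$ and $\rho_n\uparrow\rho$, then $B_j(\gamma_n,\rho_n)\to B_j(\gamma,\rho)$.
- (d) For $k_j^*=K$ and fixed $\gamma,\rho$, we have $\mathbb P_\theta(B_j(\gamma,\rho)\ge\theta_j)\le\gamma\,\kappa_j(\theta_j,\rho)$.

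> **Algorithm 1: Stage-wise informative bounds**
>
> **Input:** graph, spending functions, information weight $q$, data up to the looks $k_1^*,\dots,k_m^*$.
>
> 1. Set $\mu^{(0)}=(-\infty,\dots,-\infty)$.
> 2. For $n=0,1,\dots$ set $\mu^{(n+1)}=T(\mu^{(n)})$, where $T_j(\mu)=B_j(\gamma_j(\mu),\rho_j(\mu))$.
>
> **Return:** $L=\lim_n\mu^{(n)}$.

The iterates increase, so each of them is a conservative approximation of $L$. If the graph has no cycles, $L$ is reached after at most $m$ steps. For $K=1$, the equation $L=T(L)$ reduces by (1) to $p_j(L_j)=\alpha_j^L$, and we recover the bounds of Brannath et al. (2024).

### 4.2 Properties of the bounds

For $\gamma\in(0,\alpha]$ and $t\in(0,1)$ let $d_j(\gamma,t)$ be the solution $d$ of
$$\Phi\big(\Phi^{-1}(\gamma f_j(t))+d\sqrt t\,\big)=\gamma\,q^d.\tag{6}$$
It is positive and does not depend on the number or the spacing of the looks.

To describe small information weights, write $\gamma_j[v]$ for the level of Section 2.2 as a function of $v=(v_1,\dots,v_m)$. The *unspent-level test* starts with $v=0$. Whenever some $H_j$ has crossed its boundary at level $\gamma_j[v]$, first at information time $t$, the test rejects $H_j$ and sets $v_j=1-f_j(t)$. This is repeated until nothing changes. Setting $v_j=1$ instead would give, up to ties, the sequential variant of the test of Maurer and Bretz (2013).

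**Theorem 6.** For every graph and every joint law, Algorithm 1 has the following properties.

- (a) The bounds are non-decreasing over the stages. With probability at least $1-\alpha$ they cover $\theta$ at all stages, whatever stopping decisions are made.
- (b) The bounds are informative. They reject $H_j$ if and only if $p^s_{j,k_j^*}(0)\le\gamma_j(L)$.
- (c) Suppose that $H_j$ has crossed its boundary at some level $\gamma\le\gamma_j(L)$ by information time $t<1$. Then, with $d=d_j(\gamma,t)$,
$$L_j\ge d\qquad\text{and}\qquad\gamma_l(L)\ge\gamma_j(L)\,(1-q^d)\,g_{jl}\quad\text{for all }l.$$
- (d) As $q\to0$, the share $1-q^{d_j(\gamma,t)}$ tends to $1-f_j(t)$. For fixed data and all sufficiently small $q$, the bounds reject every hypothesis that the unspent-level test rejects.
- (e) Suppose that $L_j>0$ for every hypothesis whose sampling ended before stage $k$. Then the bounds at stage $k$ equal those that would be obtained if all hypotheses had been sampled up to stage $k$.

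By (a) and (e), stopping at the first positive bound changes neither the bounds nor the decisions. The following consequence should be compared with Theorem 4(c).

**Corollary 7.** Let $t_{j,k}=k/K$ with $K\ge2$. Suppose that every node can be reached along arrows from a node with positive initial level. Let each hypothesis be sampled until its bound is positive or look $K$ is reached. Then there is a $c_0>0$, depending only on the graph, $q$ and the spending functions, such that the final bounds satisfy
$$\mathbb P_\theta\big(\min_jL_j\ge c_0\big)\ge1-\sum_je^{-c_0\theta_j}$$
for all $K$, all $\theta\in[0,\infty)^m$ and all joint laws.

**Example (continued).** The new bound solves $\Phi(-3.1+L_1/\sqrt2)=0.025\,q^{L_1}$. In this sample it improves both the bound for $\theta_1$ and the level for $H_2$.

| | Bound for $\theta_1$, $q=0.1$ | Level for $H_2$, $q=0.1$ | Level for $H_2$, $q\to0$ |
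|---|---|---|---|
| Repeated or sequential p-values | 0.07 | 0.0036 | 0.0054 |
| Algorithm 1 | 0.72 | 0.0202 | 0.0240 |

## 5 Optimality for two ordered hypotheses

Let $m=2$, $\alpha_1=\alpha$, $g_{12}=1$ and $g_{21}=0$, and let all $K$ looks be available. If $H_1$ crosses its level-$\alpha$ boundary, put $U=\pi_1(\alpha,0)<\alpha$. Otherwise put $U=1$. After a crossing at look $k$, the value $U$ lies between $a_1(\alpha,t_{1,k-1})$ and $a_1(\alpha,t_{1,k})$. Thus $\alpha-U$ is the unspent level, interpolated within the stage.

For $y\in[0,\alpha]$ write $F_u(y)=\mathbb P_{\theta_1=u}(U\le y)$. This function is continuous in $(u,y)$ and strictly increasing in $y$. For $y>0$ it increases strictly from $0$ to $1$ in $u$. Moreover, $F_0(y)=y$, and $\pi_1(\alpha,u)=F_u(U)$ after a crossing.

A *recycling rule* is a non-increasing function $\Gamma:(0,\alpha]\to[0,\alpha]$ with $\Gamma(\alpha)=0$. Define $\Lambda(y)$ by
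$$F_{\Lambda(y)}(y)=\alpha-\Gamma(y),$$
with $\Lambda(y)=-\infty$ if $\Gamma(y)=\alpha$. Put $\Lambda^*(y)=\sup_{y\le y'\le\alpha}\Lambda(y')$. This is finite, and it is non-negative because $\Lambda(\alpha)=0$. We call bounds *valid* if they cover $\theta$ with probability at least $1-\alpha$ for all $\theta$ and all joint laws.

**Theorem 8.** Let $\Gamma$ be a recycling rule.

- (a) Consider any valid bounds which, on $\{U<\alpha\}$, reject $H_2$ whenever $p^s_{2,K}(0)\le\Gamma(U)$ and satisfy $L_1\ge h(U)$ for a non-increasing function $h$. Then $h\le\Lambda^*$ on $(0,\alpha)$. There are valid bounds of this kind with $h=\Lambda^*$.
- (b) If $\Gamma(y_0)>\alpha-y_0$ for some $y_0$, then $\Lambda^*$ is constant on $(\alpha-\Gamma(y_0),y_0]$. Hence $\Lambda^*$ can be strictly decreasing only if $\Gamma(y)\le\alpha-y$ for all $y$.
- (c) For each $q$, Algorithm 1 follows a recycling rule $\Gamma_q$. On $\{U<\alpha\}$ it gives $L_1=\Lambda^*(U)$, and this $\Lambda^*$ is strictly decreasing. As $q\to0$, we have $\Gamma_q(y)\to\alpha-y$ for all $y$.

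A method may recycle more than the unspent level. Its best possible first bound is then stuck at one value on an interval of outcomes, and it can be made strictly monotone only by lowering it.

## 6 Summary and Discussion

In the dual-graph method, a rejected hypothesis pays for its informative bound with its own p-value. At a first boundary crossing, the repeated p-value is close to the whole level, whereas the stage-wise p-value is at most the level spent so far. This explains both the collapse in Theorem 4 and the guarantees in Theorem 6. For two ordered hypotheses, Theorem 8 shows that an unimprovable informative bound cannot cost less.

The results have the following limits. Theorem 4 relies on (4), so it says nothing about trials that keep sampling rejected hypotheses. We do not claim that its exponents are sharp. We also do not claim that the new bounds are larger for every sample: they make no use of data collected for a hypothesis after its bound has become positive. Finally, Theorem 8 uses arbitrary dependence and does not address models that restrict the joint law. An analogue of that theorem for larger graphs remains open.

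## A Spending functions and two standard facts

For $\gamma\log(1+(e-1)t)$ and for $\gamma t^\nu$ with $\nu\ge1$, regularity is immediate, with $c=1$.

Now let $a(\gamma,t)=2\Phi(-b/\sqrt t)$ with $b=z_{\gamma/2}$. For $\gamma\le\alpha\le0.317$ we have $b\ge z_{\alpha/2}>1$. The derivative $\dot a=bt^{-3/2}\varphi(b/\sqrt t)$ satisfies (R1). The normal hazard rate $\chi(b)=\varphi(b)/\Phi(-b)$ is increasing and at most $b+1/b$. Hence
$$\frac{\partial\log\dot a}{\partial\log\gamma}=\frac{b/t-1/b}{\chi(b)}\ge\frac{b^2-1}{b^2+1},\qquad \frac{\partial\log(a/\gamma)}{\partial b}=\chi(b)-\frac{\chi(b/\sqrt t)}{\sqrt t}\le0,$$
which gives (R2) and (R3).

*Comparison of boundaries* (Maurer and Bretz, 2013). Suppose that, at every look, a boundary $\tilde b$ has a first-crossing probability under $\mathbb P_0$ at least as large as that of $b$. Then $\tilde b_k\le b_k$ for all $k$. Indeed, at the first $k$ with $\tilde b_k>b_k$, the first-crossing event of $\tilde b$ would be contained in that of $b$ and would have strictly smaller probability.

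*Change of drift.* Let $Y\in[0,1]$ depend on the data of one hypothesis up to information time $t$. By the Neyman–Pearson lemma,
$$\mathbb E_uY\le\Phi\big(\Phi^{-1}(\mathbb E_0Y)+|u|\sqrt t\,\big).\tag{7}$$
As a function of $y=\mathbb E_0Y$, the right-hand side is concave, vanishes at $0$ and equals $y^{1-o(1)}$ as $y\to0$.

## B Proofs for the bounds based on repeated and sequential p-values

**Proof of Lemma 3.** We omit the argument $\gamma$ where possible and take $A$ from (R1).

*Step 1: the overshoot.* Put $\delta=2\sqrt{(\log K)/K}$ and $S_0=0$. Let $E$ be the event that $S_k-S_{k-1}\le\delta$ for all $k$. Then $\mathbb P_0(E^c)\le Ke^{-\delta^2K/2}=1/K$. Define
$$\beta_0=0,\qquad\beta_k=\min\{b_k,\beta_{k-1}+\delta\}\ge0,\qquad w_k=\beta_{k-1}+\delta-\beta_k\ge0.$$
On $E$, induction gives $S_k\le\beta_k$ for $k<\sigma$. Therefore $S_\sigma-b_\sigma\le w_\sigma$ on $E\cap\{\sigma\le K\}$. Since $\Delta_k\le A/K$,
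$$\mathbb E_0[O;E]\le\sum_k\frac{\Delta_kw_k}{t_k}\le A\sum_k\frac{w_k}{k}\le A\delta(1+\log K).$$
The last inequality holds because $\sum_k(\beta_{k-1}-\beta_k)/k\le0$, by partial summation. Consequently,
$$\mathbb E_0\min\{1,O\}\le A\delta(1+\log K)+1/K.\tag{8}$$

*Step 2: the height of a crossing.* Integrating (R1) over $[t_k-1/(2K),t_k]$ gives $\Delta_k\ge e^{-2A/t_k}/(2K)$. For a standard normal $Z$ and an event $E'$ of probability $p$, Jensen's inequality gives $\exp(x\,\mathbb E[Z\mid E'])\le e^{x^2/2}/p$ for all $x>0$. Optimizing over $x$ yields $\mathbb E[Z\mid E']\le\sqrt{2\log(1/p)}$. Hence
$$\mathbb E_0[S_k\mid\sigma=k]\le M:=\sqrt{2\log(2K)+4A}.$$

*Step 3: from the overshoot to the level.* For $0<\gamma'<\gamma$ let $\varepsilon>0$ solve $\varepsilon M+\varepsilon^2/2=c\log(\gamma/\gamma')$. Under $\mathbb P_0$, the boundary $b_k(\gamma)+\varepsilon t_k$ is first crossed at look $k$ with probability
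$$\mathbb P_{-\varepsilon}(\sigma=k)=\mathbb E_0\big[e^{-\varepsilon S_k-\varepsilon^2t_k/2};\sigma=k\big]\ge\Delta_k(\gamma)\,e^{-\varepsilon M-\varepsilon^2/2}\ge\Delta_k(\gamma').$$
Here we used Jensen's inequality, Step 2 and (R2). The comparison of boundaries gives $b_k(\gamma')\ge b_k(\gamma)+\varepsilon t_k$ for all $k$.

This inequality is deterministic, so on $\{\sigma\le K\}$ we may apply it with $\gamma'=p^r_\sigma(0)$. Then $S_\sigma=b_\sigma(\gamma')$, which implies $\varepsilon\le O$. It follows that
$$D(\gamma)\le\gamma\min\{1,\log(\gamma/\gamma')\}\le\frac{\gamma(M+1)}{c}\min\{1,O\}.$$
Together with (8) this proves the lemma. ∎

**Proof of Theorem 4.** Write $p_i=p^\lambda_{i,k_i^*}$ and $D_i=D_i(\alpha_i)$.

(a) If $\tilde L_i\le0$, then $p_i(\tilde L_i)=\alpha_i^{\tilde L}\ge\alpha_i$. If $\tilde L_i>0$, then
$$p_i(\tilde L_i)\ge p^s_{i,k_i^*}(0)\ge\alpha_i-D_i,$$
by (4) and because $p^r_{i,k}(0)\ge\alpha_i$ for $k<\sigma_i(\alpha_i)$. Subtracting these inequalities for $i\ne j$ from the sum in (3) proves (a).

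(b) Lemma 3 and (7), applied to each $D_i$, give the bound on $\mathbb E_\theta D$. If $H_j$ is rejected at some stage, then $p^s_{j,K}(0)\le\min\{\alpha,\alpha_j+D\}$ by (3) and (a). For every $\eta>0$, the event in question is therefore contained in
$$\{D>\eta\}\cup\bigcup_j\big\{\alpha_j<p^s_{j,K}(0)\le\min\{\alpha,\alpha_j+\eta\}\big\}.$$
The $j$th event in the union has probability at most $\eta$ under $\theta_j=0$. Take $\eta=K^{-1/4}$ and apply Markov's inequality and (7).

(c) Let $\alpha_j=0$ and $u\in\mathbb R$. By (a), $\tilde L_j\ge u$ implies $p^s_{j,K}(u)\le D$. By the argument in (b), applied to $S_{j,k}-ut_{j,k}$, the probability of this event tends to zero.

If $\alpha_j=\alpha$, then $p_j(\tilde L_j)\le\alpha$ and (4) give $\tilde L_j\le\ell_j(\alpha)\le O_j(\alpha)$. The right-hand side tends to zero in probability by Lemma 3 and (7).

None of these estimates involves $q$ or the joint law. ∎

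## C Proofs for the stage-wise bounds

**Proof of Lemma 5.** The function $G_k(\gamma,u,x)$ is continuous, strictly increasing in $u$ and strictly decreasing in $x$. For fixed data, each $\pi(\gamma',u)$ is one of the finitely many values $G_k(\gamma',u,S_k)$, and $\gamma'$ ranges over the compact interval $[\gamma,\alpha]$. Continuity and strict monotonicity therefore hold uniformly in $\gamma'$. In particular, $V(\gamma,\cdot)$ is continuous and strictly increasing.

(a) We first show that $V(\gamma,0)<1$. If $k=\sigma(\gamma')<K$, then (R3) gives
$$\pi(\gamma',0)/\gamma'\le a(\gamma',t_k)/\gamma'\le f(t_{K-1})<1.$$
If $\sigma(\gamma')=K$ for some $\gamma'\ge\gamma$, then $\sigma(\gamma)=K$ and so $S_K>b_K(\gamma)$. In that case the continuous function $\gamma'\mapsto G_K(\gamma',0,S_K)/\gamma'$ is smaller than $1$ on all of $[\gamma,\alpha]$. Hence $V(\gamma,0)<1=\kappa(0,\rho)$.

As $u\to\infty$, we have $V(\gamma,u)\ge\pi(\alpha,u)/\alpha\to1/\alpha>1$. Since $\kappa(\cdot,\rho)$ is continuous and non-increasing, there is exactly one solution.

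(b) The bound $B$ has the same sign as $\ell(\gamma)$, and $\ell(\gamma)$ has all the stated monotonicity properties. It remains to compare two positive values of $B$. The function $V$ is non-increasing in $\gamma$ and is not changed by further looks, while $\kappa$ is non-decreasing in $\rho$.

Let $S'_k\ge S_k$ for all $k\le k^*$. For each $\gamma'$, the path $S'$ crosses no later than $\sigma=\sigma(\gamma')$, so
$$\pi'(\gamma',u)\le G_\sigma(\gamma',u,S'_\sigma)\le\pi(\gamma',u).$$
If all $S'_k>S_k$, the second inequality is strict, uniformly in $\gamma'$. Hence $V'\le V$, with strict inequality in the latter case. This proves (b).

(c) If $\ell(\gamma)\le0$, the claim follows from the continuity of $\ell$. Otherwise the crossing is strict, so for large $n$ we have $\sigma(\gamma')=\sigma(\gamma)$ for all $\gamma'\in[\gamma_n,\gamma]$. Thus $V(\gamma_n,u)\to V(\gamma,u)$.

For $0<u<B(\gamma,\rho)$ we have $V(\gamma,u)<\kappa(u,\rho)$. The same inequality then holds at $(\gamma_n,\rho_n)$ for large $n$, which gives $B(\gamma_n,\rho_n)>u$. With (b), the claim follows.

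(d) The case $\gamma=0$ is trivial. If $\theta\le0$, then $B\ge\theta$ implies $\ell(\gamma)\ge\theta$. This event has probability $\gamma=\gamma\kappa(\theta,\rho)$.

If $\theta>0$, then $B\ge\theta$ implies $\sigma(\gamma)\le K$ and
$$\pi(\gamma,\theta)\le\gamma V(\gamma,\theta)\le\gamma\kappa(\theta,\rho).$$
For fixed $\gamma$, the events that define $\pi(\gamma,\theta)$ are nested along the stage-wise ordering. Hence $\mathbb P_\theta(\sigma(\gamma)\le K,\ \pi(\gamma,\theta)\le y)\le y$ for all $y\ge0$, and (d) follows. ∎

**Proof of Theorem 6.** By Lemma 5(b), the map $T$ is non-decreasing in $\mu$, in the data and in the last looks. Also, $T_j\le B_j(\alpha,g_j)<\infty$. The iterates thus increase to a limit $L$, which is non-decreasing in the data and in the last looks. Lemma 5(c) and induction over the iterates give
$$L=T(L),\qquad\text{and}\qquad T(\mu)\le\mu\ \Longrightarrow\ L\le\mu.\tag{9}$$

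(a) By monotonicity in the last looks, it suffices to consider $k_1^*=\dots=k_m^*=K$. We use the argument behind the sequential rejection principle (Goeman and Solari, 2010). By Lemma 5(d) and (1),
$$\mathbb P_\theta\big(T_j(\theta)\ge\theta_j\text{ for some }j\big)\le\sum_j\alpha_j^\theta=\alpha.$$
Outside this event, (9) gives $L\le\theta$. Then $L_j=T_j(L)\le T_j(\theta)<\theta_j$ for all $j$.

(b) By (9), $L_j$ has the sign of $\ell_j(\gamma_j(L))$, which gives the rejection rule. Further, $L_j$ is finite exactly when $\gamma_j(L)>0$. Part (a) of Definition 2 now follows from $\gamma_j\ge\alpha_j$ and (2).

For part (b) of Definition 2, let $T'$ and $L'$ belong to the increased data. Then $L'\ge L$, and Lemma 5(b) gives
$$L'_j=T'_j(L')\ge T'_j(L)>T_j(L)=L_j.$$

(c) Let $\gamma'\in[\gamma,\alpha]$ and let $k$ be the observed look of first crossing at level $\gamma'$. Then $t_k\le t$. The p-value $\pi(\gamma',d)$ is at most the probability, under drift $d$, of crossing this boundary by look $k$. Under drift zero that probability is at most $\gamma'f_j(t)$, by (R3). Using (7), its concavity and (6), we obtain
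$$\frac{\pi(\gamma',d)}{\gamma'}\le\frac{\Phi(\Phi^{-1}(\gamma'f_j(t))+d\sqrt t)}{\gamma'}\le\frac{\Phi(\Phi^{-1}(\gamma f_j(t))+d\sqrt t)}{\gamma}=q^d.$$
By (1), $V_j(\gamma,d)\le\kappa_j(d,\rho)$ for every $\rho$. Hence $L_j\ge B_j(\gamma,\rho_j(L))\ge d$. The second inequality in (c) follows from (2).

(d) Equation (6) implies $q^d\ge f_j(t)$. Thus $d\to0$ as $q\to0$, and (6) then gives $q^d\to f_j(t)$.

In the unspent-level test, the $v_i$ never decrease and take finitely many values, so there are finitely many steps. We show by induction over these steps that
$$\liminf_{q\to0}\,(1-q^{L_i\vee0})\ge v_i\quad\text{for all }i.$$
This is trivial at the start. If it holds for the current $v$, then $\liminf_{q\to0}\gamma_j(L)\ge\gamma_j[v]$.

Suppose that $H_j$ first crosses its boundary at level $\gamma_j[v]$ at time $t$. Since the crossing is strict, it also occurs at some fixed level $\gamma<\gamma_j[v]$. For small $q$ we have $\gamma\le\gamma_j(L)$ and hence $L_j>0$. If $t<1$, part (c) and the limit just proved give the assertion for the new value $v_j=1-f_j(t)$. If $t=1$, the new value is zero.

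(e) Let $\hat T$ and $\hat L$ be based on all data up to stage $k$, so that $\hat L\ge L$. If sampling for $H_j$ ended earlier, then $L_j>0$, and so $\ell_j(\gamma_j(L))>0$. Later looks do not change $V_j(\gamma_j(L),\cdot)$. Hence $\hat T(L)=T(L)=L$, and (9) applied to $\hat T$ gives $\hat L\le L$. ∎

**Proof of Corollary 7.** By Theorem 6(e) we may use the complete data. Let $g_*$ be the smallest positive transition weight, or $1$ if there is none. Put $d(\gamma)=\min_jd_j(\gamma,1/2)$. Let $\eta_0$ be the smallest positive initial level, and define
$$\eta_{n+1}=\eta_n\,g_*\,(1-q^{d(\eta_n)}),\qquad\eta=\eta_m,\qquad k_0=\lfloor K/2\rfloor.$$
The number $\eta>0$ does not depend on $K$, and $k_0/K\in[1/3,1/2]$.

Suppose that $\sigma_j(\eta)\le k_0$ for all $j$. Theorem 6(c) and induction show that $\gamma_j(L)\ge\eta_n$ if node $j$ is $n<m$ arrows away from a node with positive initial level. Thus $\gamma_j(L)\ge\eta$ and $L_j\ge d(\eta)$ for all $j$.

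It remains to bound $\psi(u)=\mathbb P_u(\sigma(\eta)>k_0)$ for a single hypothesis. This is the Gaussian measure of a convex set translated along a line, so $\psi$ is log-concave (Prékopa, 1973). Differentiating the likelihood ratio and using $b_k(\eta)\ge z_\eta\sqrt{t_k}$, we find
$$-\psi'(0)=\mathbb E_0[S_{\sigma(\eta)};\sigma(\eta)\le k_0]\ge z_\eta\int_0^{1/3}\sqrt t\;\dot a_j(\eta,t)\,dt=:c_j>0.$$
Since $\psi(0)\le1$, log-concavity gives $\psi(u)\le e^{-c_ju}$ for $u\ge0$. The corollary follows from a union bound, with $c_0=\min\{d(\eta),c_1,\dots,c_m\}$. ∎

## D Proof of optimality

**Proof of Theorem 8.**

(a) Suppose that $h(y_0)>\Lambda^*(y_0)$ for some $y_0\in(0,\alpha)$, and choose a real $u$ with $\Lambda^*(y_0)<u\le h(y_0)$. Put
$$\varepsilon=\min_{y_0\le y\le\alpha}\big\{F_u(y)-F_{\Lambda^*(y_0)}(y)\big\}>0.$$
For $y\in[y_0,\alpha]$ we have $F_{\Lambda^*(y_0)}(y)\ge\alpha-\Gamma(y)$. Therefore
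$$F_u(y)+\Gamma(y)\ge\alpha+\varepsilon\quad\text{for }y\in[y_0,\alpha].\tag{10}$$
In particular, $\alpha+\varepsilon\le F_u(\alpha)\le1$.

Let $\theta=(u,0)$. We use an antithetic coupling of the kind studied by Rüschendorf (1982). On $\{U<\alpha\}$, the variable $F_u(U)$ has density one on $(0,F_u(\alpha))$. The variable $p^s_{2,K}(0)$ has density one on $(0,\alpha]$. For $Y$ uniform on $(0,1)$, we can therefore couple the two processes such that
$$U<\alpha\text{ and }F_u(U)=Y\quad\text{if }Y<F_u(\alpha),\qquad p^s_{2,K}(0)=\alpha+\varepsilon-Y\quad\text{if }\varepsilon\le Y<\alpha+\varepsilon.$$
Everything else is drawn from the appropriate conditional laws.

Let $Y<\alpha+\varepsilon$. If $U\le y_0$, then $L_1\ge h(y_0)\ge\theta_1$. If $U>y_0$, then (10) gives $\alpha+\varepsilon-Y\le\Gamma(U)\le\alpha$. In that case $p^s_{2,K}(0)\le\Gamma(U)$, and so $L_2\ge0=\theta_2$. Coverage thus fails with probability at least $\alpha+\varepsilon$, which contradicts validity.

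For the converse, define
$$(L_1,L_2)=\begin{cases}\big(\Lambda^*(U),\ \ell_2(\Gamma(U))\big)&\text{if }U<\alpha,\\ \big(\ell_1(\alpha),\ -\infty\big)&\text{otherwise.}\end{cases}$$
If $\theta_1\le0$, a failure of coverage implies $\ell_1(\alpha)\ge\theta_1$, which has probability $\alpha$.

Let now $0<u<\theta_1$. Put $y_u=\sup\{y:\Lambda(y)\ge u\}$, with $\sup\varnothing=0$. Put $\Gamma_u=\sup_{y>y_u}\Gamma(y)$, again with $\sup\varnothing=0$. Every $y$ with $\Lambda(y)\ge u$ satisfies $F_u(y)\le\alpha-\Gamma(y)\le\alpha-\Gamma_u$. By continuity, $F_u(y_u)+\Gamma_u\le\alpha$. If there is no such $y$, this inequality is trivial.

If $U>y_u$, then $L_1\le u<\theta_1$ and $L_2\le\ell_2(\Gamma_u)$. The probability that coverage fails is therefore at most
$$F_{\theta_1}(y_u)+\Gamma_u\le\alpha+\max_{0\le y\le\alpha}\{F_{\theta_1}(y)-F_u(y)\}.$$
Letting $u\uparrow\theta_1$ proves validity.

(b) For $y\in(\alpha-\Gamma(y_0),y_0]$ we have
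$$\alpha-\Gamma(y)\le\alpha-\Gamma(y_0)<y=F_0(y).$$
Hence $\Lambda(y)<0\le\Lambda^*(y_0)$ on this interval, and $\Lambda^*$ equals $\Lambda^*(y_0)$ there.

(c) For this graph, $\gamma_1=\alpha$, $\rho_1=0$ and $\kappa_1(u,0)=q^{u\vee0}$. On $\{U<\alpha\}$ we thus have $L_1=\Lambda_q(U)$, where $\Lambda_q(y)$ is the solution $u$ of $F_u(y)=\alpha q^u$. The function $\Lambda_q$ is strictly decreasing, with $\Lambda_q(\alpha)=0$.

By Theorem 6(b), $H_2$ is tested at level $\Gamma_q(U)$, where
$$\Gamma_q(y)=\alpha\big(1-q^{\Lambda_q(y)}\big)=\alpha-F_{\Lambda_q(y)}(y).$$
This is a recycling rule for which $\Lambda=\Lambda^*=\Lambda_q$. Finally, $\alpha q^{\Lambda_q(y)}\ge y$ forces $\Lambda_q(y)\to0$ as $q\to0$. Hence $\Gamma_q(y)\to\alpha-F_0(y)=\alpha-y$. ∎
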